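# Counting Vehicles in Time-Expanded Periodic Timetabling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cXPESP model of Riedmüller and Lindner strengthens the arc-based model XPESP for periodic timetabling by one variable for each possible schedule of each line. We ask what these exponentially many cycle variables contribute to the linear programming relaxation. For linear and convex objectives, they contribute exactly one condition per line: the number of vehicles is an integer. As a consequence, the cXPESP bound is the value of an explicit linear program whose size is linear in the period time $T$. We give a complete linear description of the polytope of event times and tensions of a line, by inequalities that generalize the flip inequalities. We also reduce the pricing time for a line with $k$ activities from $O(kT^3)$ to $O(kT\log T)$. Convexity cannot be dropped: for arbitrary arc costs, the smallest linear formulation of a line with $k$ free activities has size $\Theta(kT^3)$.

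## 1 Introduction

Good periodic timetables for public transport are much easier to find than to certify. The usual formulations of the Periodic Event Scheduling Problem (PESP) have weak linear programming relaxations, and the time-expanded flow model XPESP of Kinder (2008) shares this weakness. A fractional flow may travel several times around a line before it returns to its starting time.

Riedmüller and Lindner (2025) exclude such flows. Their model cXPESP has a variable for every cycle that closes after a single round. They show that its relaxation implies all flip inequalities on line cycles, and they observe considerably better bounds. The relaxation is expensive, however. It is solved by column generation, which takes several hours on an instance with ten lines and $T=60$.

This leads to the question of what the cycle variables enforce that the arc variables do not. One thing is evident. The duration of a cycle, divided by $T$, is the number of vehicles that operate the line, and this *fleet size* is an integer. Closing after one round looks like a far stronger requirement, since a flow with integral fleet size need not contain any single-round cycle in its support.

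We show that the two requirements give the same bound. Every flow with integral fleet size can be rerouted into a convex combination of single-round cycles. The rerouting preserves the flow through every node and the average duration of every activity, and it increases no convex cost. Since transfers see a line only through its nodes, the result holds in arbitrary networks, also when events are fixed to given times.

Section 2 discusses related work, and Section 3 recalls the models. Section 4 proves the equivalence and derives a linear program of size linear in $T$. Section 5 determines the inequalities that XPESP is missing, and Section 6 treats pricing. Section 7 proves a tight cubic lower bound for arbitrary arc costs. We conclude in Section 8.

## 2 Literature Review

PESP is due to Serafini and Ukovich (1989). The flip inequalities of Lindner and Liebchen (2020) describe the convex hull of the feasible tensions on a single cycle, and they yield the split closure in general (Lindner and Masing, 2025). These results concern tensions only. In a time-expanded model, lines interact through the distributions of their event times, and flip inequalities no longer suffice (Example 5.4).

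Riedmüller and Lindner (2025) price cycles by $T$ shortest path computations. This implicitly gives an extended formulation with $T$ copies of each expanded line. Kalinowski et al. (2018) construct flow formulations for a related cyclic on/off scheduling problem.

Our tools come from several areas.

- Time-indexed precedence constraints in cumulative form are integral in aperiodic scheduling (see Möhring et al., 2001). Eichenberger and Davidson (1997) use such constraints in modulo scheduling.
- Our rerouting uses the shifted quantile coupling of optimal transport on the circle (Delon et al., 2010). Its continuous relative is the Aubry–Mather theory of non-crossing minimal configurations (see Bangert, 1988), with the fleet size as rotation number.
- Slicing a cyclic problem along one integer quantity goes back to Bartholdi et al. (1980). Eisenbrand et al. (2008) combine this with a negative cycle argument to describe stable set polytopes of circular interval graphs. Section 5 follows their strategy.
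- Section 6 uses divide and conquer on non-crossing paths, as in Maes (1990), and the matrix searching algorithm of Aggarwal et al. (1987).

## 3 The Time-Expanded Models

Let $N=(V,A)$ be a loopless event-activity network with period time $T\ge2$, and put $[T]=\{0,\dots,T-1\}$. Each activity $\alpha$ has integer bounds with $0\le u_\alpha-l_\alpha\le T-1$. It is *free* if $u_\alpha-l_\alpha=T-1$. A *timetable* is a vector $\pi\in[T]^V$ with a *tension* $x\in\mathbb Z^A$ such that $l\le x\le u$ and $x_\alpha\equiv\pi_w-\pi_v \pmod T$ for all $\alpha=(v,w)$.

The events are partitioned into directed cycles, the *lines* $L\in\mathcal L$. The remaining activities form the set $Z$ of *transfers*. For a line $L$ with $k_L$ activities, the fleet size and its range are

$$n_L(x)=\frac1T\sum_{\alpha\in L}x_\alpha,\qquad \mathcal N_L=\{n\in\mathbb Z: n_L(l)\le n\le n_L(u)\}.$$

We assume $\mathcal N_L\neq\emptyset$ and write $r_L=|\mathcal N_L|$. Note that $r_L\le k_L$ for every $T$.

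The expanded network has nodes $v[t]$, with time indices taken modulo $T$. For $\alpha=(v,w)$, $t\in[T]$ and $d\in\{l_\alpha,\dots,u_\alpha\}$, it has an arc from $v[t]$ to $w[t+d]$. We write $f_{\alpha,t,d}$ for the flow on this arc and $y_{v,t}$ for the flow through $v[t]$.

**Definition 3.1.** For a subnetwork $H$ of $N$, let $P(H)$ be the set of $(y,f)\ge0$ with

$$\sum_{t'\in[T]}y_{v,t'}=1,\qquad \sum_d f_{\alpha,t,d}=y_{v,t},\qquad \sum_d f_{\alpha,t-d,d}=y_{w,t}$$

for all events $v$ and activities $\alpha=(v,w)$ of $H$ and all $t\in[T]$. Let $P_I(H)$ be the convex hull of its integer points. Define the projection $\rho(y,f)=(y,x)$ by $x_\alpha=\sum_{t,d}d\,f_{\alpha,t,d}$.

The integer points of $P(H)$ are the incidence vectors of timetables on $H$. For a line, we call them *cycles*. They are the columns of cXPESP. Expressed in arc variables, the two relaxations are therefore

$$P_{LP}(\mathrm{XPESP})=P(N),$$

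$$P_{LP}(\mathrm{cXPESP})=\{(y,f)\in P(N):(y,f)|_L\in P_I(L)\text{ for all }L\in\mathcal L\}.$$

We minimize objectives of the form

$$\sum_{v,t}c_{v,t}\,y_{v,t}+\sum_{\alpha,t,d}g_\alpha(d)\,f_{\alpha,t,d}.$$

Such an objective is called *convex* if every $g_\alpha$ is convex on $\{l_\alpha,\dots,u_\alpha\}$. The node costs $c$ are arbitrary. The standard objective $\omega^\top x$ has $c=0$ and $g_\alpha(d)=\omega_\alpha d$.

## 4 vXPESP: A Fleet-based Model

We add to XPESP only the disjunction on the number of vehicles of each line.

**Definition 4.1.** Let $P_{LP}(\mathrm{vXPESP})$ be the set of points of $P(N)$ whose restriction to each line $L$ is a convex combination of points of $P(L)$ with integral fleet size.

Clearly $P_{LP}(\mathrm{cXPESP})\subseteq P_{LP}(\mathrm{vXPESP})\subseteq P_{LP}(\mathrm{XPESP})$.

### 4.1 Cumulative Variables

Let $\mathbb A(H)$ be the affine space of all real vectors $(y,x)$ on $H$ with $\sum_t y_{v,t}=1$ for every $v$. For such a vector, let $Y_v:\mathbb Z\to\mathbb R$ be the unique function with

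$$Y_v(t)-Y_v(t-1)=y_{v,t},\qquad \sum_{t\in[T]}Y_v(t)=0.$$

Then $Y_v(t+T)=Y_v(t)+1$. For $\alpha=(v,w)$ and $j\in\mathbb Z$, set

$$S_{\alpha,j}(t)=Y_v(t)-Y_w(t+j)+x_\alpha/T.$$

This function is $T$-periodic in $t$. Since $\sum_{t\in[T]}Y_w(t+j)=j$, we have

$$\sum_{t\in[T]}S_{\alpha,j}(t)=x_\alpha-j.\tag{1}$$

Define

$$R(H)=\{(y,x)\in\mathbb A(H): y\ge0,\ S_{\alpha,l_\alpha}(t)\ge0\ge S_{\alpha,u_\alpha}(t)\text{ for all }\alpha,t\}$$

and $R_I(H)=\rho(P_I(H))$. We write $a^+=\max(a,0)$.

**Lemma 4.2.** *Let $(y,f)\in P(H)$ and $(y,x)=\rho(y,f)$. Then $(y,x)\in R(H)$, and for all $\alpha$ and $j$,*

$$\sum_{t\in[T]}S_{\alpha,j}(t)^+\le\sum_{t,d}(d-j)^+f_{\alpha,t,d}.\tag{2}$$

*Proof.* Fix $\alpha=(v,w)$ and $j$. Summing over pairs $(t',d)$ with $t'\in\mathbb Z$, put

$$B_1(t)=\sum_{t'\le t<t'+d-j}f_{\alpha,t',d},\qquad B_2(t)=\sum_{t'+d-j\le t<t'}f_{\alpha,t',d}.$$

The coefficient of $f_{\alpha,t',d}$ in $B_1(t)-B_2(t)$ is $\mathbf 1[t'\le t]-\mathbf 1[t'+d\le t+j]$. From $t-1$ to $t$, the difference $B_1-B_2$ therefore changes by $y_{v,t}-y_{w,t+j}$, as does $S_{\alpha,j}$.

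Over one period, $B_1$ sums to $\sum_{t,d}(d-j)^+f_{\alpha,t,d}$ and $B_2$ sums to $\sum_{t,d}(j-d)^+f_{\alpha,t,d}$. These sums differ by $x_\alpha-j$, so (1) gives $S_{\alpha,j}=B_1-B_2$.

Now (2) follows from $S_{\alpha,j}^+\le B_1$. Moreover, $B_2=0$ for $j=l_\alpha$ and $B_1=0$ for $j=u_\alpha$, so $(y,x)\in R(H)$. ∎

An *oriented cycle* is the signed incidence vector of a simple cycle in the underlying undirected multigraph.

**Lemma 4.3.** *For every $(y,x)\in R(H)$, there is a flow $f^*$ with the following properties.*

1. *$(y,f^*)\in P(H)$, $\rho(y,f^*)=(y,x)$, and $f^*$ satisfies (2) with equality for all $\alpha$ and $j$.*
2. *If $\gamma^\top x\in T\mathbb Z$ for every oriented cycle $\gamma$ of $H$, then $(y,f^*)\in P_I(H)$.*

*Proof.* Each $Y_v$ is non-decreasing and unbounded in both directions. For $\theta\in\mathbb R$, let

$$\Pi_v(\theta)=\min\{t\in\mathbb Z:Y_v(t)\ge\theta\}.$$

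Then $\Pi_v(\theta)\le t$ if and only if $\theta\le Y_v(t)$, and $\Pi_v(\theta+1)=\Pi_v(\theta)+T$. If $\theta$ is uniform on any interval of length one, then $\Pi_v(\theta)\bmod T$ has distribution $(y_{v,t})_{t\in[T]}$.

For $\alpha=(v,w)$, define the $1$-periodic function

$$X_\alpha(\theta)=\Pi_w(\theta+x_\alpha/T)-\Pi_v(\theta).$$

The number $(X_\alpha(\theta)-j)^+$ counts the integers $t$ with $\Pi_v(\theta)\le t<\Pi_w(\theta+x_\alpha/T)-j$. This condition is equivalent to

$$Y_w(t+j)-x_\alpha/T<\theta\le Y_v(t).$$

It describes an interval of length $S_{\alpha,j}(t)^+$, which moves by one when $t$ increases by $T$. For $\theta$ uniform on $[0,1)$, this gives the first of the identities

$$\mathbb E(X_\alpha-j)^+=\sum_{t\in[T]}S_{\alpha,j}(t)^+,\qquad \mathbb E(j-X_\alpha)^+=\sum_{t\in[T]}(-S_{\alpha,j}(t))^+.$$

The second follows in the same way. Taking $j=u_\alpha$ and $j=l_\alpha$ shows that $l_\alpha\le X_\alpha\le u_\alpha$ almost surely. Subtracting the identities and using (1) gives $\mathbb EX_\alpha=x_\alpha$. Hence

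$$f^*_{\alpha,t,d}=\Pr[\Pi_v(\theta)\equiv t \ (\mathrm{mod}\ T),\ X_\alpha(\theta)=d]$$

has the first property.

Under the hypothesis of the second, there are reals $\theta_v$ with $\theta_w-\theta_v\equiv x_\alpha/T\pmod 1$ for all $\alpha=(v,w)$. Indeed, define them along a spanning forest and apply the hypothesis to the fundamental cycles. Put $\pi_v=\Pi_v(\theta+\theta_v)\bmod T$. Then

$$\pi_w-\pi_v\equiv X_\alpha(\theta+\theta_v)\pmod T,$$

so $\pi$ is almost surely a timetable with tensions $X_\alpha(\theta+\theta_v)$. The pair $(\Pi_v\bmod T,X_\alpha)$ is $1$-periodic, so the shift by $\theta_v$ does not change its distribution. Thus $(y,f^*)$ is the expected incidence vector of $\pi$. ∎

### 4.2 Comparison of Solution Polytopes

**Theorem 4.4.** *For every line $L$,*

$$R_I(L)=\operatorname{conv}\{(y,x)\in R(L):n_L(x)\in\mathbb Z\}.\tag{3}$$

*The relaxations of vXPESP and cXPESP have the same image under $\rho$. They have the same optimal value for every convex objective, also under arbitrary additional constraints on $(y,x)$.*

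*Proof.* Up to sign, a line has only one oriented cycle. So (3) follows from Lemmas 4.2 and 4.3.

A convex function $g_\alpha$ can be written as

$$g_\alpha(d)=a+bd+\sum_{l_\alpha<j<u_\alpha}\kappa_j(d-j)^+,$$

where $\kappa_j=g_\alpha(j+1)-2g_\alpha(j)+g_\alpha(j-1)\ge0$. By (2), the flow $f^*$ is therefore a cheapest flow with the given projection $(y,x)$.

Take a point of $P_{LP}(\mathrm{vXPESP})$. On each line, write it as a convex combination of points with integral fleet size, and replace the flow of each of these by the corresponding $f^*$. The result lies in $P_I(L)$, has the same $(y,x)$, and costs no more. As $y$ is unchanged, the transfer flows remain feasible, and we obtain a point of $P_{LP}(\mathrm{cXPESP})$. The converse direction is the inclusion noted after Definition 4.1. ∎

The additional constraints may include $y_{v,0}=1$, the fixing of an event that Riedmüller and Lindner use in their experiments.

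**Corollary 4.5.** *If $\mathcal N_L=\{n\}$, then for convex objectives the cycle variables of $L$ can be replaced by its arc variables and the single equation $\sum_{\alpha\in L}x_\alpha=nT$.*

**Example 4.6.** Riedmüller and Lindner (2025, Section 5.2) separate XPESP from cXPESP by a line with $T=3$, two driving activities of duration $1$, and two turnarounds with bounds $[1,2]$. Here $\mathcal N_L=\{2\}$, while their fractional flow uses $5/3$ vehicles.

### 4.3 Comparison of Problem Size

We model the union in (3) by the standard construction of Balas (1998). For each line $L$ and each $n\in\mathcal N_L$, introduce a weight $\lambda_{L,n}\ge0$ and copies $Y^n_v(t)$, $t\in[T]$, and $x^n_\alpha$ of the variables on $L$. Other time indices are resolved by $Y^n_v(t+T)=Y^n_v(t)+\lambda_{L,n}$ and $Y_v(t+T)=Y_v(t)+1$.

Each copy is subject to

$$\begin{aligned}
&\sum_{\alpha\in L}x^n_\alpha=nT\lambda_{L,n},\\
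&\sum_{t'\in[T]}Y^n_v(t')=0,\quad Y^n_v(t-1)\le Y^n_v(t)&&\forall v\in L,\ t\in[T],\\
&Y^n_w(t+l_\alpha)\le Y^n_v(t)+x^n_\alpha/T\le Y^n_w(t+u_\alpha)&&\forall \alpha=(v,w)\in L,\ t\in[T].
\end{aligned}\tag{4}$$

The copies and the lines are linked by

$$\begin{aligned}
&\sum_n\lambda_{L,n}=1,\quad Y_v=\sum_nY^n_v,\quad x_\alpha=\sum_nx^n_\alpha&&\forall L\in\mathcal L,\ v\in L,\ \alpha\in L,\\
&Y_w(t+l_\alpha)\le Y_v(t)+x_\alpha/T\le Y_w(t+u_\alpha)&&\forall\alpha=(v,w)\in Z,\ t\in[T].
\end{aligned}\tag{5}$$

**Theorem 4.7.** *With $y_{v,t}=Y_v(t)-Y_v(t-1)$, the system (4)–(5) is an extended formulation of $\rho(P_{LP}(\mathrm{cXPESP}))$. In particular, minimizing $\omega^\top x$ over it gives the cXPESP bound. Its number of variables, constraints and non-zero coefficients is*

$$O\Big(T\Big(\sum_{L\in\mathcal L}r_Lk_L+|Z|\Big)\Big).$$

*Proof.* For $\lambda_{L,n}>0$, system (4) describes the slice $R(L)\cap\{n_L=n\}$, scaled by $\lambda_{L,n}$. For $\lambda_{L,n}=0$, each $Y^n_v$ is monotone and periodic with sum zero, so $Y^n=0$ and then $x^n=0$. By (3), the whole system describes the points of $R(N)$ whose restriction to each line $L$ lies in $R_I(L)$.

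This set contains $\rho(P_{LP}(\mathrm{cXPESP}))$ by Lemma 4.2. Conversely, each of its points lifts to arc flows, on lines by the definition of $R_I(L)$ and on transfers by Lemma 4.3. The size bound is immediate. ∎

The linear dependence on $T$ is optimal for a formulation of $R_I(L)$, because $(y_{v,t})_{t\in[T]}$ ranges over a simplex of dimension $T-1$.

*Table 1: Number of variables in formulations of the cXPESP bound.*

| Formulation | Per line | Per transfer |
|---|---|---|
| Cycle variables | $O(T^{k_L})$ | $O(T^2)$ |
| One flow per starting time | $O(k_LT^3)$ | $O(T^2)$ |
| System (4)–(5) | $O(r_Lk_LT)$ | $O(T)$ |

**Remark 4.8.** The waiting arc model $\mathrm{cXPESP}^w$ also uses $O(T)$ variables per transfer. Riedmüller and Lindner (2025, Section 6) prove that it preserves the bound when all transfers are free. Its flow $z_t$ on the waiting arc $(w[t],w[t+1])$ equals $S_{\alpha,l_\alpha}(t-l_\alpha)$, since both have the same increments and the same sum. The transfer constraints in (5) thus read

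$$0\le z_t\le\sum_{d=l_\alpha}^{u_\alpha-1}y_{v,t-d}.$$

Their model imposes only the sum of these upper bounds over $t$. Imposing them individually preserves the bound for all transfers.

**Remark 4.9.** Lemma 4.3 is not restricted to single lines. Suppose that the values $\gamma^\top x/T$ on an integral cycle basis of a connected subnetwork $H$ are restricted to $r$ integer vectors. Then $r$ copies of $R(H)$ describe the convex hull of the corresponding timetables in the variables $(y,x)$. This applies to a line of higher frequency whose trips keep their order and are linked by headway activities. The network is then a toroidal grid, the values on its quadrilaterals and headway rings are fixed, and only one integer remains free.

## 5 Valid Inequalities

We now describe $R_I(L)$ without additional variables. Let $K$ be the directed multigraph on the nodes $v[t]$ of the expanded line with one arc $e$ for each inequality $s_e\ge0$ of $R(L)$. For all events $v$, activities $\alpha=(v,w)$ and $t\in[T]$, its arcs are as follows.

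| Type | Arc $e$ | Slack $s_e$ | $\tau_e$ | $\varepsilon_e$ |
|---|---|---|---|---|
| time | $v[t-1]\to v[t]$ | $y_{v,t}$ | $1$ | $0$ |
| upper | $v[t]\to w[t+u_\alpha]$ | $-S_{\alpha,u_\alpha}(t)$ | $u_\alpha$ | $1$ |
| lower | $w[t+l_\alpha]\to v[t]$ | $S_{\alpha,l_\alpha}(t)$ | $-l_\alpha$ | $-1$ |

The potential $\phi(v[t])=Y_v(t)-t/T$ is well defined, and in all three cases

$$s_e=\phi(\operatorname{head}e)-\phi(\operatorname{tail}e)+(\tau_e-\varepsilon_ex_\alpha)/T.\tag{6}$$

Let $\eta$ be an integer circulation in $K$, with positive and negative parts $\eta_+$ and $\eta_-$. It has two winding numbers.

- Let $q$ be the sum of $\varepsilon_e\eta_e$ over the arcs of one activity. By flow conservation, $q$ does not depend on the activity.
- Let $b=\tau^\top\eta/T$. This is an integer, since $\tau_e$ is congruent modulo $T$ to the time difference along $e$.

Summing (6) yields

$$\eta^\top s=b-q\,n_L(x).\tag{7}$$

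**Definition 5.1.** Suppose $q\ge1$, and write $b=pq+\xi$ with integers $p$ and $0\le\xi<q$. The *winding inequality* of $\eta$ is

$$(q-\xi)\,\eta_+^\top s+\xi\,\eta_-^\top s\ \ge\ \xi(q-\xi).$$

Eliminating $\eta_-^\top s$ by (7) gives the equivalent form

$$\eta_+^\top s\ \ge\ \xi\,(p+1-n_L(x)).\tag{8}$$

**Theorem 5.2.** *All winding inequalities are valid for $R_I(L)$. A point of $R(L)$ belongs to $R_I(L)$ if and only if it satisfies the winding inequalities of the oriented cycles of $K$ with $2\le q\le T$. They can be separated by one negative cycle computation in a graph with $k_LT$ nodes and $6k_LT$ arcs.*

*Proof.* Consider a point of $R(L)$ with integral fleet size $n$. If $n\ge p+1$, then (8) is trivial. If $n\le p$, then (7) gives

$$\eta_+^\top s\ge\xi+q(p-n)\ge\xi(p+1-n).$$

This proves validity.

Conversely, let $(y,x)\in R(L)$ have slack vector $s$. By (3), we may assume $n_L(x)=p+1-\lambda$ with $p\in\mathbb Z$ and $0<\lambda<1$. Choose any $(y^\circ,x^\circ)\in\mathbb A(L)$ with fleet size $p$. Its slack vector $s^\circ$ may have negative entries. Consider the following system in a potential $\psi$ on the nodes of $K$:

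$$0\le s^\circ_e+\psi(\operatorname{head}e)-\psi(\operatorname{tail}e)\le s_e/\lambda\qquad\text{for all }e.\tag{9}$$

*Case 1: (9) has a solution.* Let $\bar\psi_v$ be the mean of $\psi(v[t])$ over $t\in[T]$, and set

$$Y'_v(t)=Y^\circ_v(t)+\psi(v[t])-\bar\psi_v,\qquad x'_\alpha=x^\circ_\alpha-T(\bar\psi_w-\bar\psi_v).$$

This defines a point $(y',x')\in\mathbb A(L)$ with fleet size $p$. By (6), its slack vector $s'$ is the middle term of (9), so it lies in $R(L)$. The point

$$(y'',x'')=\frac{(y,x)-\lambda(y',x')}{1-\lambda}$$

has fleet size $p+1$ and slack vector $(s-\lambda s')/(1-\lambda)\ge0$. Hence $(y,x)\in R_I(L)$ by (3).

*Case 2: (9) has no solution.* Give each arc $e$ the length $s_e/\lambda-s_e^\circ$, and add a reverse arc of length $s_e^\circ$. The resulting digraph has a simple negative cycle. This cycle does not consist of an arc and its own reverse, since $s\ge0$. It therefore gives an oriented cycle $\eta$ of $K$ with

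$$\eta_+^\top s<\lambda\,\eta^\top s^\circ=\lambda m,\qquad\text{where }m=b-qp.$$

In particular $m>0$. By (7),

$$\eta_+^\top s\ge b-q(p+1-\lambda)=\lambda m+(1-\lambda)(m-q),$$

so $m<q$. Thus $q\ge2$, and $b=pq+m$ is the division with remainder in Definition 5.1. Inequality (8) reads $\eta_+^\top s\ge\lambda m$ and is violated. Finally, $q\le T$, because a simple cycle visits each of the $T$ nodes of an event at most once. ∎

**Remark 5.3.** For a set $F$ of activities of $L$, let $\eta$ be $1$ on all upper arcs of activities in $F$, $-1$ on all lower arcs of the other activities, and $0$ elsewhere. Then $q=T$ and $b=\sum_{\alpha\in F}u_\alpha+\sum_{\alpha\notin F}l_\alpha$. By (1),

$$\eta_+^\top s=\sum_{\alpha\in F}(u_\alpha-x_\alpha),\qquad\eta_-^\top s=\sum_{\alpha\notin F}(x_\alpha-l_\alpha).$$

The winding inequality of $\eta$ is the flip inequality of $L$ and $F$.

**Example 5.4.** Let $T=4$, and consider a line $v_0,v_1,v_2,v_3$. The activities $(v_0,v_1)$ and $(v_2,v_3)$ have duration $1$, and the two turnarounds have bounds $[1,3]$. Send half a unit of flow along

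$$v_0[0],\ v_1[1],\ v_2[3],\ v_3[0],\ v_0[2],\ v_1[3],\ v_2[1],\ v_3[2],\ v_0[0].$$

The tension $(1,2,1,2)$ is the midpoint of the two feasible tensions $(1,1,1,1)$ and $(1,3,1,3)$, so it satisfies every flip inequality.

In every cycle, however, $v_0$ and $v_2$ have times of equal parity. Put cost $1$ on the odd nodes of $v_0$ and the even nodes of $v_2$. Then every cycle costs $1$, while the flow costs $0$.

To find a violated winding inequality, start at $v_0[0]$ and follow upper arcs, except on $(v_3,v_0)$, where the lower arc is traversed backwards. This closes with $q=2$ and $b=3$. All its slacks vanish, so the inequality reads $0\ge1$.

**Remark 5.5.** A line with four activities has at most $16$ flip inequalities, but it can need $2^{T/2}$ winding inequalities. In Example 5.4, take $T=2h$, driving times $h-1$ and turnaround bounds $[1,h+1]$. For all choices of signs, the inequality

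$$\sum_{t=0}^{h-1}\pm(y_{v_0,t}-y_{v_2,t})\le2-n_L(x)$$

is valid. For each $t<h$, there are four cycles with $\pi_{v_0},\pi_{v_2}\in\{t,t+h\}$. Their $y$-vectors form a parallelogram, and exactly three of them are tight. Different parallelograms have disjoint supports, and $x$ adds one dimension. So $R_I(L)$ has dimension $3h$, and the $2^h$ inequalities define distinct facets. Each contains cycles with both fleet sizes, and at most $12T$ of them can come from $R(L)$, so the number of winding inequalities needed is at least $2^{T/2}-12T$.

## 6 Column Generation

The coupling constraints of cXPESP put prices on nodes only. Pricing for a line $v_0,\dots,v_k=v_0$ therefore means minimizing a convex objective over its cycles. Riedmüller and Lindner (2025, Section 5.4) find a cheapest cycle through each node $v_0[s]$ separately. This takes time $O(T^2\sum_{\alpha\in L}(u_\alpha-l_\alpha+1))$, a bound that ranges from $O(kT^2)$ to $O(kT^3)$. We solve the same $T$ problems in time close to the output size $\Theta(kT)$.

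Index the activity $(v_{i-1},v_i)$ by $i$. A *run* is a vector $\sigma\in\mathbb Z^{k+1}$ with $l_i\le\sigma_i-\sigma_{i-1}\le u_i$ for all $i$. Its cost is

$$E(\sigma)=\sum_{i=1}^k\big(g_i(\sigma_i-\sigma_{i-1})+c_{v_i,\sigma_i}\big).$$

Let $G(s,t)$ be the least cost of a run with $\sigma_0=s$ and $\sigma_k=t$, and call a run attaining it *minimal*. The value $G(s,t)$ is finite exactly when $\sum_il_i\le t-s\le\sum_iu_i$, and $G(s+T,t+T)=G(s,t)$. The cheapest cycle through $v_0[s]$ with fleet size $n$ costs $h_s(n)=G(s,s+nT)$.

**Lemma 6.1.**

1. *If $s\le s'$ and $t\le t'$, then $G(s,t)+G(s',t')\le G(s,t')+G(s',t)$.*
2. *Let $\sigma^-\le\sigma^+$ be minimal runs. If $\sigma^-_0\le s\le\sigma_0^+$, $\sigma_k^-\le t\le\sigma_k^+$ and $G(s,t)<\infty$, then some minimal run from $s$ to $t$ lies between $\sigma^-$ and $\sigma^+$.*

*Proof.* Replace two runs by their componentwise minimum and maximum. On each activity, the two new durations lie between the old ones and have the same sum. So the new vectors are runs, and by convexity

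$$E(\sigma\wedge\sigma')+E(\sigma\vee\sigma')\le E(\sigma)+E(\sigma').$$

This implies the first claim. For the second, let $\sigma$ be a minimal run from $s$ to $t$. The run $\sigma\wedge\sigma^-$ has the same ends as $\sigma^-$, so $E(\sigma\vee\sigma^-)\le E(\sigma)$. By the same argument, $(\sigma\vee\sigma^-)\wedge\sigma^+$ is minimal. ∎

**Lemma 6.2.** *Let $n_0$ minimize $h_0$ over $\mathcal N_L$. Then every $h_s$ has a minimizer in $\{n_0-1,n_0,n_0+1\}$.*

*Proof.* We claim that for all $s,s'$ and all $n<m$ with $n,m+1\in\mathcal N_L$,

$$h_s(n+1)-h_s(n)\le h_{s'}(m+1)-h_{s'}(m).$$

By periodicity, assume $s'\le s\le s'+T$. Put $t=s+nT$ and $t'=s'+mT$, so that $t\le t'$. Two applications of Lemma 6.1 give

$$\begin{aligned}G(s,t+T)-G(s,t)&\le G(s',t+T)-G(s',t)\\&=G(s'-T,t)-G(s',t)\le G(s'-T,t')-G(s',t').\end{aligned}$$

All terms are finite, since all total durations lie between $nT$ and $(m+1)T$. This is the claim.

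Consequently, every increment of $h_s$ from $n_0+1$ onwards is at least $h_0(n_0+1)-h_0(n_0)\ge0$. Every increment up to $n_0-1$ is at most $h_0(n_0)-h_0(n_0-1)\le0$. ∎

**Theorem 6.3.** *For a convex objective, cheapest cycles through all $T$ nodes $v_0[s]$ can be computed with $O(kT\log T)$ arithmetic operations in total.*

*Proof.* One step of the shortest path recursion is

$$D_i(t)=c_{v_i,t}+\min_{t'}\big(D_{i-1}(t')+g_i(t-t')\big).$$

Replace infinite labels by a sufficiently large number, and extend $g_i$ convexly to $\mathbb Z$ with sufficiently steep slopes. The matrix of the terms in the minimum is then a Monge matrix. By Aggarwal et al. (1987), its row minima can be found in time linear in its number of rows and columns. This has two consequences.

First, running the recursion modulo $T$ takes time $O(T)$ per activity, as $t\in[T]$ and $-u_i\le t'\le T-1-l_i$. In time $O(kT)$, we obtain $n_0$ and a minimal run $\sigma$ from $0$ to $n_0T$.

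Second, a cheapest run with given ends between two runs $\sigma^-\le\sigma^+$ can be found in time $O(\sum_i(\sigma_i^+-\sigma_i^-+1))$.

By Lemma 6.2, it suffices to treat each $n\in\mathcal N_L$ with $|n-n_0|\le1$. For all $s\in[T]$, Lemma 6.1 provides a minimal run from $s$ to $s+nT$ between the minimal runs $\sigma-T$ and $\sigma+2T$. Compute it for the median $s$. Then recurse, using this run as the upper boundary for smaller $s$ and as the lower boundary for larger $s$.

At any depth of the recursion, there are at most $T$ subproblems. Their windows at an event overlap only in end points, so they have total size at most $4T$. Each of the $O(\log T)$ levels thus takes time $O(kT)$. ∎

## 7 Non-convex Objectives and Passenger Routing

Theorem 4.4 fails for every non-convex cost function.

**Example 7.1.** Suppose $g_\alpha(d-1)+g_\alpha(d+1)<2g_\alpha(d)$. Complete $\alpha$ to a line by activities of cost zero whose fixed durations add up to $-d$ modulo $T$. Every cycle costs $g_\alpha(d)$. A closed walk of two rounds can use the durations $d+1$ and $d-1$ on $\alpha$. Half a unit of flow on it has integral fleet size and is cheaper.

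A formulation that is exact for all arc costs must describe $P_I(L)$ itself. We show that one flow per starting time is then optimal in the worst case. We use the rectangle covering bound of Yannakakis (1991): if a polytope of positive dimension has an extended formulation with $M$ inequalities, then the positive entries of any matrix of slacks of valid inequalities at vertices can be covered by $M$ submatrices with only positive entries.

**Theorem 7.2.** *Let $T\ge3$ and $m\ge1$, and let $L$ have at least $3m$ free activities. Every extended formulation of $P_I(L)$ has at least $m\lfloor T/3\rfloor^3/56$ inequalities. For a line consisting of $k\ge3$ free activities, the minimum size is $\Theta(kT^3)$.*

*Proof.* For the upper bound, the cycles through $v_0[s]$ are the paths of an acyclic graph with $O(kT^2)$ arcs. Take the convex hull of these $T$ path polytopes.

For the lower bound, choose $3m$ free activities, and pass to the face on which all others are at their lower bounds. Its vertices correspond to the cyclic words $(t_0,\dots,t_{3m-1})\in[T]^{3m}$ of starting times of the chosen activities. Any sum of functions of consecutive pairs $(t_j,t_{j+1})$ is linear in $f$. Fix disjoint sets $U_1,U_2,U_3\subseteq[T]$ of size $\lfloor T/3\rfloor$.

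*Rows.* For $i\in\{0,\dots,m-1\}$ and $\chi:[T]\to\{0,1\}$, assign a bit to each position $j$ of a word.

- If $j\notin\{3i+1,3i+2\}$, the bit is $\chi(t_j)$ for $t_j\in U_1$, and $0$ otherwise.
- If $j\in\{3i+1,3i+2\}$, the bit is $1-\chi(t_j)$ for $t_j\in U_1$, and $\chi(t_j)$ otherwise.

For $j\in\{3i,3i+1,3i+2\}$, call the pair $(j,j+1)$ a *defect* if its bits agree. For all other $j$, call it a defect if they differ. A cyclic bit string has an even number of changes, so the number of defects is odd. Row $(i,\chi)$ is the valid inequality that there is at least one defect. This is an odd cycle inequality, as for the cut polytope.

*Columns.* For $i'\in\{0,\dots,m-1\}$ and $a\in U_1\times U_2\times U_3$, column $(i',a)$ is the word with $t_{3i'+1}=a_2$, $t_{3i'+2}=a_3$ and all other letters equal to $a_1$. The entry in row $(i,\chi)$ has two properties.

- (a) If $i'=i$, it is positive exactly when $\chi(a_1)=\chi(a_2)=\chi(a_3)$.
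- (b) If $i'\ne i$ and $\chi(a_1)=0$, it is zero. Indeed, the bits are then $1$ at positions $3i+1$ and $3i+2$ and $0$ elsewhere.

Call an entry *special* if $i'=i$ and $\chi(a_1)=\chi(a_2)=\chi(a_3)=0$, and give it weight $2^{-T}$. Special entries are positive, and their total weight is $m\lfloor T/3\rfloor^3/8$. It remains to show that a positive submatrix contains weight less than $7$.

*Counting.* Fix such a submatrix, and let $I$ be the set of indices $i$ for which it contains a special entry. For $i\in I$, let $p_i$ be the fraction of all $\chi$ for which $(i,\chi)$ is one of its rows. Let $W_i$ be the set of triples $a$ for which $(i,a)$ is one of its columns, and let $\nu_i$ be the number of elements that occur in these triples. Then $|W_i|\le(\nu_i/3)^3$.

By (a), each $\chi$ counted by $p_i$ is constant on the connected components of the hypergraph $W_i$. There are at most $\nu_i/3$ components, so $p_i\le2^{-2\nu_i/3}$.

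Next, choose one special entry $((i,\chi^i),(i,a^i))$ of the submatrix for each $i\in I$. By (b), each of its rows $(i,\chi)$ satisfies $\chi(a_1^{i'})=1$ for all $i'\in I\setminus\{i\}$. Since $\chi^i(a^i_1)=0$, the elements $a_1^i$ are pairwise distinct. Hence $p_i\le2^{1-|I|}$.

Taking the geometric mean of the two bounds on $p_i$, the weight in the submatrix is at most

$$\sum_{i\in I}p_i|W_i|\le|I|\,2^{(1-|I|)/2}\,\max_{z\ge0}z^32^{-z}\le\frac32\cdot4.1<7.\qquad∎$$

**Remark 7.3.** The passenger routing model cXTTP of Riedmüller and Lindner couples passenger paths to individual arcs, so Theorem 4.4 does not apply to it in general. It does apply if $u_\alpha-l_\alpha\le1$ on all line activities that passengers use, with no restriction on the others. For $u_\alpha=l_\alpha+1$, the proof of Lemma 4.2 gives $f_{\alpha,t,u_\alpha}=S_{\alpha,l_\alpha}(t)$. The flows on these activities are thus determined by $(y,x)$, and the rerouting leaves them unchanged.

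## 8 Conclusions

For convex objectives, the cycle variables of cXPESP are exactly as strong as convexifying each line over its integral fleet sizes. The bound can therefore be computed from a linear program of size linear in $T$, from winding inequalities, or by column generation with near-linear pricing. For arbitrary arc costs, cubic size in $T$ is unavoidable.

These results are theoretical, and we have not run computational experiments. Since the linear programs were the reported bottleneck of cXPESP, system (4)–(5) is the natural candidate for such a study. We also leave open whether the factor $r_L$ in Theorem 4.7 can be removed.
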